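# The Minimax Regret of Markdown Pricing, Family by Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller posts non-increasing prices for $n$ rounds, and the demand curve is an unknown member of a known family. Jia, Li and Ravi (2023) proved regret $\tilde O(n^{2k/(2k+s)})$ for families with crossing number $k\ge1$ and sensitivity $s$. For $s=2$ they also gave one family on which the exponent cannot be improved. We strengthen this theorem in three ways.

1. For all $(k,s)\ne(1,2)$ we remove the logarithmic factors and prove a matching lower bound.
2. We identify the *contact order* $q\le k$, which governs the regret of an individual smooth family. If $2q>s$, the minimax regret of *every* such family is $\Theta(n^{2q/(2q+s)})$. Otherwise it is $\tilde O(\sqrt n)$.
3. We drop all assumptions on crossings and optimal prices. For every family of polynomial or uniformly analytic curves, the minimax regret equals the value of a deterministic scheduling problem, up to logarithmic factors. For example, it is $\tilde\Theta(n^{(2k+1)/(2k+2)})$ for decreasing polynomials of degree $k\ge2$.

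## 1. Introduction

A seller who may never raise the price cannot undo an experiment. Lower prices reveal more of the demand curve, but a price below the optimum causes a loss in every later round.

Jia, Li and Ravi (2022, 2023) studied this trade-off for parametric demand. They classify a family by its *crossing number* $k$, meaning that $k+1$ prices identify a curve in a stable way. They also use the *sensitivity* $s$, the order at which revenue falls off near its maximum. For $k=0$ they obtain regret $O(\log^2n)$. For $k\ge1$ their exponent decreases to $2k/(2k+s)$ as their policy uses more phases. In the basic case $s=2$ this gives $\tilde O(n^{k/(k+1)})$, and they construct a family with regret $\Omega(n^{k/(k+1)})$. To our knowledge these are the best bounds available.

These results describe the hardest family with a given crossing number. A seller works with one particular family, which may be much easier.

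> *Q1) What is the minimax regret of a given $k$-crossing family?*

The results also require an optimal price that is unique, stationary and Lipschitz in the parameter. The family of all decreasing quadratics already violates these conditions.

> *Q2) What determines the minimax regret without such conditions?*

### 1.1. Our Contributions

1. **The exact worst-case order.** For $(k,s)\ne(1,2)$, the *Test-and-Accelerate* policy has regret $O(n^{2k/(2k+s)})$ under the assumptions of Jia et al. (2023). This is optimal up to a constant (Theorems 1 and 2).
2. **The contact order.** Compare a curve whose optimum is the top price with a curve whose optimum is lower. The contact order $q$ is the highest order to which two such curves agree at the top price. It replaces $k$ in the upper bound and gives a lower bound for each smooth family (Theorems 1 and 2).
3. **A formula without regularity conditions.** We define the *exposure* $\mathcal E_n$ of a family through price schedules fixed in advance. It determines the minimax regret up to logarithmic factors for every *tame* family, a class that contains all uniformly analytic families (Theorems 3 and 4).

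| Family | Jia et al. (2023) | This paper |
|---|---|---|
| Hardest $k$-crossing, $s=2$, $k\ge2$ | $\tilde\Theta(n^{k/(k+1)})$ | $\Theta(n^{k/(k+1)})$ |
| Hardest $k$-crossing, $s>2$ | $\tilde O(n^{2k/(2k+s)})$ | $\Theta(n^{2k/(2k+s)})$ |
| Each smooth $k$-crossing with $2q>s$ | $\tilde O(n^{2k/(2k+s)})$ | $\Theta(n^{2q/(2q+s)})$ |
| Each tame family | no characterization | $\tilde\Theta(1+\mathcal E_n)$ |
| Decreasing polynomials of degree $k\ge2$ | not covered | $\tilde\Theta(n^{(2k+1)/(2k+2)})$ |

*Table 1. One plus the minimax regret of markdown policies.*

We do not determine the logarithmic factor when $(k,s)=(1,2)$. For an individual family with $2q<s$, we determine the rate only when the family is tame, and only up to logarithms.

### 1.2. Related Work

**Monotone actions.** Chen (2021) and Jia et al. (2021) found the rate $\tilde\Theta(n^{3/4})$ for Lipschitz unimodal revenue. The latter also obtained $\tilde O(n^{5/7})$ with two derivatives. Salem et al. (2021) obtained $\tilde O(\sqrt n)$ for smooth concave rewards satisfying the Polyak–Łojasiewicz inequality, by estimating slopes with adaptive lags. Our local slope comparison is in the same spirit.

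From Jia et al. (2023) we take the use of $k+1$ equally spaced prices, and the lower bound built from two curves that touch at the top price. Without monotonicity, Broder and Rusmevichientong (2012) proved regret of order $\sqrt n$ for general parametric models.

**Complexity measures for bandits.** Exposure is related to the allocation program of Graves and Lai (1997); see Wagenmaker and Foster (2023) for a finite-time theory. Like the decision-estimation coefficient of Foster et al. (2021), it charges regret under alternative models. Those theories allow any action in any round.

Our second policy combines known tools:

- least-squares confidence sets (Russo and Van Roy 2013);
- the generalized eluder dimension (Agarwal et al. 2023);
- the comparison of regret with information (Russo and Van Roy 2018);
- exponential weights for online packing (Awerbuch et al. 1993).

## 2. Formulation and Basic Assumptions

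Prices lie in $P=[p_{\min},1]$, where $0\le p_{\min}<1$. The seller knows the horizon $n\ge3$ and a family $\mathcal F$ of continuous functions $P\to[0,1]$ containing the true curve $d$. For $f\in\mathcal F$, put
$$r_f(p)=pf(p),\qquad \Delta_f(p)=\max_Pr_f-r_f(p).$$
Then $0\le\Delta_f\le1$ and $|\Delta_f-\Delta_g|\le2\|f-g\|_\infty$.

**Definition 1 (Markdown policy and regret).** A markdown policy $X$ posts prices $X_1\ge\dots\ge X_n$ and observes demands $D_1,\dots,D_n$. Each price may depend on earlier observations and on internal randomness. We write
$$\mathrm{Reg}(X,d)=\mathbb E\sum_{t=1}^n\Delta_d(X_t),\qquad \mathrm{Reg}(X,\mathcal F)=\sup_{d\in\mathcal F}\mathrm{Reg}(X,d),\qquad \mathrm{Reg}^*_n(\mathcal F)=\inf_X\mathrm{Reg}(X,\mathcal F).$$

**Assumption 1 (Subgaussian noise).** Given the past and $X_t$, the noise $\xi_t=D_t-d(X_t)$ satisfies $\mathbb E e^{\gamma\xi_t}\le e^{\gamma^2\sigma^2/2}$ for all real $\gamma$.

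Assumption 1 holds throughout. Lower bounds, including those implicit in $\Theta$-statements, also use the following.

**Assumption 2 (Regular likelihood).** Given the past and $X_t$, the demand has law $Q_{d(X_t)}$. These laws are mutually absolutely continuous, and for some $c_0\ge1$,
$$\mathbb E_{Q_a}\big[(dQ_a/dQ_b)^\gamma\big]\le e^{c_0\gamma^2(a-b)^2}\qquad\text{for all }\gamma\ge1.$$

Gaussian noise satisfies this by direct calculation. So does Bernoulli demand with means bounded away from $0$ and $1$. In that case the log-likelihood ratio has mean $O((a-b)^2)$ and range $O(|a-b|)$, and Hoeffding's lemma applies.

We next restate the conditions of Jia et al. (2023). Section 5 does not use them.

**Definition 2 (Crossing number and sensitivity).** Let $\mathcal F=\{d(\cdot;\theta):\theta\in\Theta\}$ be a one-to-one parametrization by a compact Euclidean set. Consider three conditions.

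(i) The map $d$ is twice continuously differentiable on $P\times\Theta$. Each $r_f$ has a unique maximizer $p_f^*$, which satisfies $r_f'(p_f^*)=0$ and is Lipschitz in $\theta$.

(ii) The values at any $k+1$ distinct prices $p_0,\dots,p_k$ determine the curve. There are $c_1,c_2>0$ such that, if the smallest gap $h$ between these prices and $y=\sum_i|d(p_i;\theta)-d(p_i;\theta')|$ are both at most $c_1$, then $\|\theta-\theta'\|_1\le c_2yh^{-k}$.

(iii) Each $r_f$ is $C^{s+1}$, and its derivatives up to order $s$ are bounded uniformly in $f$. At $p_f^*$ the derivatives of orders $1,\dots,s-1$ vanish, and $r_f^{(s)}(p_f^*)\le-c_3$ for a constant $c_3>0$.

The family is *$k$-crossing* if $k$ is the least integer for which some parametrization satisfies (i) and (ii). It is *$s$-sensitive*, where $s\ge2$, if (iii) also holds.

Odd $s$ forces $p_f^*=p_{\min}$ for all $f$, which makes the problem trivial. We therefore take $s$ even. Positive constants $c,C$ may depend on the family and the noise, but not on $n$ or on the true curve. A tilde hides powers of $\log n$. *Unimodal* means quasi-concave.

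## 3. Contact Order and Exposure

### 3.1. An illustrative example: three curves

Let $P=[\frac12,1]$, let $k\ge3$, and let $\varepsilon>0$ be small. Consider
$$f(p)=\frac{2-p}4,\qquad g(p)=f(p)+\frac{(1-p)^2}2,\qquad \tilde g(p)=g(p)+\varepsilon(1-p)^k.$$
Their optimal prices are $1$, $\frac23$ and approximately $\frac23$.

The pair $g,\tilde g$ makes the crossing number equal to $k$. This pair causes no difficulty, because both curves call for a markdown.

The pair $f,g$ disagrees about whether to mark down at all. Exploring $[1-h,1]$ costs about $nh^2$ under $f$. Under $g$, about $h^{-4}$ rounds are needed there to notice the difference. The two costs balance at $n^{2/3}$, whatever the value of $k$.

### 3.2. Contact Order of a Family

Call a $k$-crossing, $s$-sensitive family *smooth* if $\partial_p^id$ exists and is continuous on $P\times\Theta$ for all $i\le\max\{k,s\}$.

**Definition 3 (Contact order).** The contact order $q(\mathcal F)$ of a smooth family is the largest $q\in\{1,\dots,k\}$ for which some $f,g\in\mathcal F$ satisfy
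$$p_f^*=1,\qquad p_g^*<1,\qquad f^{(i)}(1)=g^{(i)}(1)\ \text{ for }0\le i<q.$$
It is $0$ if no such $q$ exists.

The example above has contact order $2$. The extreme value $k$ also occurs.

**Proposition 1 (Maximal contact).** For every $k\ge1$ and even $s\ge2$, there is a smooth $k$-crossing, $s$-sensitive family with contact order $k$. Its curves are decreasing and take values in $[0.2,0.6]$.

### 3.3. Exposure of a Family

A *schedule* is a deterministic sequence $x_1\ge\dots\ge x_n$ in $P$. For any sequence of prices, put
$$I_t(x;f,g)=\sum_{i<t}\big(f(x_i)-g(x_i)\big)^2,\qquad \mathrm{Ex}_\iota(x;f,g)=\sum_{t=1}^n\Delta_g(x_t)\,\mathbf 1\{I_t(x;f,g)\le\iota\}.$$
Suppose the seller believes in $f$ and follows $x$, but the truth is $g$. Then $\mathrm{Ex}_1$ measures the regret incurred before the data can reveal the mistake.

**Definition 4 (Exposure).**
$$\mathcal E_n(\mathcal F)=\sup_{f\in\mathcal F}\ \inf_{\text{schedules }x}\ \sup_{g\in\mathcal F}\ \mathrm{Ex}_1(x;f,g).$$

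We need two standard measures of size. Let $N$ be the least number of parts in a partition of $\mathcal F$ into sets of sup-norm diameter at most $1/n$; we assume it is finite. Let
$$\Gamma=1+\sup_{x\in P^n}\sum_{t=1}^n\ \sup_{f,g\in\mathcal F}\frac{(f(x_t)-g(x_t))^2}{1+I_t(x;f,g)},$$
which is one plus the generalized eluder dimension. We call $\mathcal F$ *tame* if $\Gamma$ and $\log N$ are bounded by powers of $\log n$. The following estimate is routine.

**Proposition 2 (Tame families).** Suppose every curve is within $1/(4n)$, in sup norm, of one $M$-dimensional space of continuous functions. Then
$$\Gamma\le2+20M\log(1+nM),\qquad \log N\le M\log(17n).$$
In particular, a family is tame if its curves extend holomorphically, with a common bound, to a common complex neighborhood of $P$.

This covers polynomials of bounded degree, and exponential and logit families with bounded parameters. Appendix A proves both propositions.

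## 4. Finite-crossing Family

Let $\mathcal F$ be $k$-crossing and $s$-sensitive, with $k\ge1$. Write $\|f-g\|_{p,h}=\max_{0\le l\le k}|(f-g)(p-lh)|$. We treat two cases together, using a function $\zeta$.

- **Case I.** Here $s>2$, and $\zeta(h,u)=h^ku$.
- **Case II.** Either $s=2$ and $q:=k$, or the family is smooth and $q:=\max\{1,q(\mathcal F)\}$. Here $\zeta(h,u)=\min\{h^q,hu^{s-1}\}$.

The next lemma concerns prices near the top. It says that a curve with room for a markdown of size $u$ differs measurably from one with much less room.

**Lemma 1 (Separation).** There are $A\ge2$, $0<\rho_0<\min\{c_1,1-p_{\min}\}$ and $c_4>0$ with the following property. If $f,g\in\mathcal F$, $[p-kh,p]\subseteq[1-\rho_0,1]$ and $0<Ah\le u\le1$, then
$$p-p_f^*\ge u\ \text{ and }\ p-p_g^*\le u/A\quad\Longrightarrow\quad\|f-g\|_{p,h}\ge c_4\,\zeta(h,u).$$

### 4.1. The Test-and-Accelerate Policy

Stage $j$ asks whether the price is at least $u_j$ above the optimum. It begins with a very small spacing and doubles the spacing, up to a cap, after each positive answer. For a target accuracy $\eta\in(0,1)$ and a large constant $K$, put $J=\lfloor\log_2(1/\eta)\rfloor$ and
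$$u_j=2^{-j},\qquad h_{j,i}=\frac1{2kA}\min\Big\{\frac{2^i\eta}{(j+1)^2},\,u_j\Big\},\qquad m_{j,i}=\Big\lceil\frac{K(i+j+1)}{\zeta(h_{j,i},u_j)^2}\Big\rceil.$$
To *fit* sample means at $k+1$ prices is to choose $\hat f\in\mathcal F$ minimizing the largest deviation from them.

**Algorithm 1: Test-and-Accelerate (TA).** Start with $p=1$.

1. In stage $j=0,\dots,J$, run tests $(j,0),(j,1),\dots$ until one fails. Test $(j,i)$, with $h=h_{j,i}$, is as follows.
   - Post each of $p,p-h,\dots,p-kh$ for $m_{j,i}$ rounds, and fit $\hat f$ to these samples.
   - The test *passes* if $p-p^*_{\hat f}\ge u_j$, and *fails* otherwise.
   - In either case, set $p\leftarrow p-kh$.
2. After stage $J$, hold the price.
3. *Checkpoints.* Let $z_l=1-l\rho_0/k$ for $0\le l\le k$. Just before a test would first post a price at most $z_l$, insert $\lceil\eta^{-2}\rceil$ rounds at $z_l$, taking checkpoints in order of $l$.
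4. *Exit.* After the rounds at $z_k$, abandon the tests. Fit $\hat f$ to the checkpoint samples and post $\min\{z_k,p^*_{\hat f}\}$ until the end.

Prices never increase, and every completed test lies in $[1-\rho_0,1]$.

### 4.2. Regret Analysis of the TA Policy

**Proposition 3 (Upper bound for any accuracy).** For $K$ large enough,
$$\mathrm{Reg}(\mathrm{TA},\mathcal F)\le C\Big(n\eta^s+\eta^{-2}+\sum_{j=0}^J\frac{(j+1)u_j^s}{\zeta(h_{j,0},u_j)^2}\Big).$$

The policy never needs error probability $1/n$. A wrong answer in test $(j,i)$ triggers a step of order at most $2^i\eta/(j+1)^2$, and its probability falls faster than this step grows. The total overshoot is therefore of order $\eta$. The growing cost of confidence in later stages is offset by the factor $u_j^s$. Appendix B.1 gives the proof and chooses $\eta$.

**Theorem 1 (Upper bound, finite crossing number).** Let $\mathcal F$ be $k$-crossing and $s$-sensitive, with $k\ge1$. With suitable $\zeta$ and $\eta$:

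(a) If $(k,s)\ne(1,2)$, then $\mathrm{Reg}(\mathrm{TA},\mathcal F)=O(n^{2k/(2k+s)})$.

(b) If $\mathcal F$ is smooth with contact order $q$, then $\mathrm{Reg}(\mathrm{TA},\mathcal F)$ is $O(n^{2q/(2q+s)})$ when $2q>s$, and $\tilde O(\sqrt n)$ when $2q\le s$.

### 4.3. Lower Bound

**Theorem 2 (Lower bound for every family).** Under Assumption 2, every smooth $k$-crossing, $s$-sensitive family with contact order $q\ge1$ satisfies
$$\mathrm{Reg}_n^*(\mathcal F)=\Omega(n^{2q/(2q+s)}).$$

The proof, in Appendix C.1, formalizes the balance in Section 3.1. Together with Proposition 1, it shows that Theorem 1(a) is sharp. For $s=2$, each smooth family has minimax regret $\Theta(n^{q/(q+1)})$ if $q\ge2$, and $\tilde\Theta(\sqrt n)$ if $q=1$.

If all revenue functions are unimodal, then $q\le s$. Otherwise the curve $g$ in Definition 3 would have a strict local revenue maximum at $1$ and its global maximum elsewhere. Smooth unimodal families therefore have regret $O(n^{2/3})$ for every $k$ and $s$.

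## 5. General Family

We now assume nothing about crossings or optimal prices.

### 5.1. The Highest Affordable Price Policy

Let $\mathcal G$ contain one curve from each of the $N$ parts of $\mathcal F$. The policy maintains sets of survivors $\mathcal G=S_1\supseteq S_2\supseteq\cdots$. For a parameter $\lambda\ge1$, define
$$\ell_t(p)=\frac1n+\max_{f,g\in\mathcal G}\frac{(f(p)-g(p))^2}{1+I_t(X;f,g)},\qquad w_t(g)=\frac1N\exp\Big(\frac1{\lambda\Gamma}\sum_{i<t}\Delta_g(X_i)\mathbf 1\{g\in S_i\}\Big).$$
The first quantity measures how informative a price is. The second gives more weight to curves under which much regret has already been incurred. A price $p$ is *affordable* in round $t$ if
$$\sum_{g\in S_t}w_t(g)\Delta_g(p)\le\lambda\,\ell_t(p).\tag{1}$$
Both sides are continuous in $p$, so the affordable prices form a closed set.

**Algorithm 2: Highest Affordable Price (HAP).** Let $X_0=1$ and $\beta=16\sigma^2\log(nN)+8$. In round $t$:

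1. Post the highest affordable price in $[p_{\min},X_{t-1}]$. If there is none, the policy *stalls* and holds $X_{t-1}$ until the end.
2. With $L_{t+1}(g)=\sum_{i\le t}(D_i-g(X_i))^2$, set
$$S_{t+1}=\{g\in S_t: L_{t+1}(g)\le\min\nolimits_{\mathcal G}L_{t+1}+\beta/4\}.$$

### 5.2. Regret Analysis of the HAP Policy

**Theorem 3 (Upper bound by exposure).** With $\lambda=3(1+\beta)(1+\mathcal E_n(\mathcal F))$,
$$\mathrm{Reg}(\mathrm{HAP},\mathcal F)\le C\,\Gamma\log^2(nN)\,\big(1+\mathcal E_n(\mathcal F)\big),$$
where $C$ depends only on $\sigma$.

Condition (1) keeps regret small until the policy stalls, so the work lies in excluding a stall. A stalled policy has rejected every price at some time, including all prices of a good schedule for the true curve. Summing the violated inequalities shows that this schedule has large exposure, which is a contradiction. Appendix B.2 gives the details.

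### 5.3. Lower Bound

**Theorem 4 (Lower bound by exposure).** Under Assumption 2,
$$\mathcal E_n(\mathcal F)\le C\,\Gamma\log^2(nN)\,\big(1+\mathrm{Reg}_n^*(\mathcal F)\big),$$
where $C$ depends only on $c_0$. Consequently, every tame family satisfies
$$1+\mathrm{Reg}_n^*(\mathcal F)=\tilde\Theta\big(1+\mathcal E_n(\mathcal F)\big).$$

A good policy produces a random schedule with small expected exposure to each alternative. Appendix C.2 turns this into one schedule that works against all alternatives, by running rule (1) without noise.

### 5.4. Applications

**Corollary 1 (Unimodal revenue).** Every tame family with unimodal revenue functions has minimax regret $\tilde O(n^{2/3})$.

The pair $\{f,g\}$ of Section 3.1 shows that this exponent is best possible.

Let $\mathcal P_k^1$ consist of all non-increasing polynomials $[\frac12,1]\to[\frac14,\frac34]$ of degree at most $k$. Let $\mathcal P_k^2$ consist of those whose revenue has a maximizer with zero derivative.

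**Corollary 2 (Polynomial demand).**
$$\mathrm{Reg}_n^*(\mathcal P_k^1)=\tilde\Theta\big(n^{\frac{2k+1}{2k+2}}\big)\ \text{ for }k\ge2,\qquad \mathrm{Reg}_n^*(\mathcal P_k^2)=\tilde\Theta\big(n^{\frac{k+1}{k+2}}\big)\ \text{ for }k\ge3.$$

Both exponents exceed $k/(k+1)$. So that rate fails for polynomials once the assumptions on the optimal price are removed. Appendix D proves both corollaries.

## References

- Abbasi-Yadkori Y, Pál D, Szepesvári C (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agarwal A, Jin Y, Zhang T (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*; arXiv:2212.06069.
- Awerbuch B, Azar Y, Plotkin S (1993). Throughput-competitive on-line routing. *FOCS*.
- Broder J, Rusmevichientong P (2012). Dynamic pricing under a general parametric choice model. *Oper. Res.* 60(4).
- Chen N (2021). Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.
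- Foster DJ, Kakade SM, Qian J, Rakhlin A (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Graves TL, Lai TL (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35(3).
- Jia S, Li AA, Ravi R (2021). Markdown pricing under unknown demand. Working paper.
- Jia S, Li AA, Ravi R (2022). Dynamic pricing with monotonicity constraint under unknown parametric demand model. *NeurIPS*.
- Jia S, Li AA, Ravi R (2023). Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.
- Russo D, Van Roy B (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Russo D, Van Roy B (2018). Learning to optimize via information-directed sampling. *Oper. Res.* 66(1).
- Salem J, Gupta S, Kamble V (2021). Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.
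- Trefethen LN (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Wagenmaker A, Foster DJ (2023). Instance-optimality in interactive decision making: Toward a non-asymptotic theory. arXiv:2304.12466.

## Appendix A. Omitted Proofs in Section 3

### A.1. Proof of Proposition 1

Let $P=[\frac12,1]$. Take a $C^\infty$ function $\chi:P\to[0,1]$ equal to $1$ on $[\frac12,\frac78]$ and to $0$ on $[\frac{15}{16},1]$. Define $f,g$ through
$$r_f=\tfrac14-\varepsilon(1-p)^s,\qquad r_g=\tfrac14+\varepsilon\chi\big[1-(p-\tfrac34)^s\big]+\varepsilon(1-\chi)\big[(1-p)^k-(1-p)^s\big].$$
For small $\varepsilon$ both curves are $C^1$-close to $1/(4p)$, so they decrease and lie in $[0.2,0.6]$. The unique maximizers are $1$ and $\frac34$, both of order exactly $s$. Parametrize the pair by $f+\theta(g-f)$ with $\theta\in\{0,1\}$.

We have $r_g-r_f\ge\varepsilon(1-p)^k$, with equality near $1$. Any $k+1$ prices with smallest gap $h$ include one that is at most $1-h$, so condition (ii) holds for $k$. For $k'<k$, it fails at the prices $1,1-h,\dots,1-k'h$ as $h\to0$, under any parametrization. The crossing number and the contact order both equal $k$. ∎

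### A.2. Proof of Proposition 2

The approximants lie in the ball of radius $2$ of an $M$-dimensional normed space. This ball is covered by $(1+16n)^M$ balls of radius $1/(4n)$. Each curve is within $1/(2n)$ of a center, which bounds $N$.

For $\Gamma$ we use the elliptical potential argument (Abbasi-Yadkori et al. 2011). Take an Auerbach basis $\phi=(\phi_1,\dots,\phi_M)$ of the space. Thus $\|\phi_j\|_\infty=1$, and each coordinate of a function is bounded by its sup norm. Write $f-g=v^\top\phi+\delta$ with $|v_j|\le2$ and $\|\delta\|_\infty\le1/(2n)$. Put
$$V_t=M^{-1}\mathrm{Id}+\sum_{i<t}\phi(x_i)\phi(x_i)^\top,\qquad y_t=\phi(x_t)^\top V_t^{-1}\phi(x_t).$$
Then $v^\top V_tv\le5(1+I_t)$. Cauchy–Schwarz gives
$$\frac{(f-g)^2(x_t)}{1+I_t}\le\min\{1,10y_t+n^{-2}\}\le20\log(1+y_t)+n^{-2}.$$
Since $\prod_t(1+y_t)=\det(MV_{n+1})\le(1+nM)^M$, summing proves the bound on $\Gamma$.

Finally, a function holomorphic and bounded by $B$ in the Bernstein ellipse of parameter $\varrho>1$ is within $2B\varrho^{-m}/(\varrho-1)$ of a polynomial of degree $m$ (Trefethen 2013, Theorem 8.2). So $M=O(\log n)$ suffices for uniformly analytic families. ∎

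## Appendix B. Details of the Upper Bounds

### B.1. Finite-crossing Family

For $h\le c_1$, Definition 2 implies
$$|p_f^*-p_g^*|\le Ch^{-k}\|f-g\|_{p,h}.\tag{2}$$
When $y\le c_1$, this follows from (i) and (ii). When $y>c_1$, it holds because the left side is at most $1$.

**Proof of Lemma 1.** In Case I, apply (2) with $p_g^*-p_f^*\ge u/2$.

In Case II, $\partial_p^sr$ is uniformly continuous on $P\times\Theta$. By Taylor's theorem there are $\rho,c_-,c_+>0$ such that every curve satisfies
$$c_-\le\frac{-r_f'(x)}{(x-p_f^*)^{s-1}}\le c_+\qquad\text{for }0<|x-p_f^*|\le\rho.\tag{3}$$
The hypotheses give $p_g^*\ge1-\rho_0-1/A$. We require $\rho_0+1/A\le\rho/2$.

*Nearby optimum: $p_f^*\ge1-\rho$.* Then (3) applies to both curves on $[p-h,p]$. On this interval $x-p_f^*\ge u/2$ and $x-p_g^*\le u/A$. Since $s-1$ is odd,
$$r_g'(x)-r_f'(x)\ge c_-(u/2)^{s-1}-c_+(u/A)^{s-1}\ge cu^{s-1}$$
for large $A$. Integrating and using $|r_f-r_g|\le|f-g|$ gives $\|f-g\|_{p,h}\ge chu^{s-1}/2$.

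*Distant optimum: $p_f^*<1-\rho$.* If $q=k$, then (2) gives $\|f-g\|_{p,h}\ge ch^k$. Suppose $q<k$, so the family is smooth. We claim there is $\varepsilon>0$ such that
$$p-kh\ge1-\varepsilon,\quad p_g^*\ge1-\varepsilon,\quad p_f^*\le1-\rho\quad\Longrightarrow\quad\|f-g\|_{p,h}\ge\varepsilon h^q.$$

If not, take counterexamples $(f_m,g_m,p_m,h_m)$ for $\varepsilon=1/m$. Along a subsequence the parameters converge. The limit curves $f,g$ satisfy $p_g^*=1$ and $p_f^*\le1-\rho$.

For $0\le i\le q$, the mean value theorem for finite differences gives $x_m\in[p_m-kh_m,p_m]$ with
$$|(f_m-g_m)^{(i)}(x_m)|\le2^ih_m^{-i}\|f_m-g_m\|_{p_m,h_m}\le2^i/m.$$
As $x_m\to1$, joint continuity yields $f^{(i)}(1)=g^{(i)}(1)$ for all $i\le q$. Hence $q(\mathcal F)\ge q+1$, a contradiction.

Requiring also $\rho_0+1/A\le\varepsilon$ completes the proof. ∎

**Proof of Proposition 3.** Write $p^*=p_d^*$. Taylor's theorem gives $\Delta_d(p)\le C|p-p^*|^s$. For the analysis, let the tests continue past round $n$ if necessary. Their number is finite, since each lowers the price by a fixed minimum amount.

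*Step 1: errors are rare.* Say that a completed test $(j,i)$ with starting price $p$ *errs* in either of two situations:

- it passes although $p-p^*\le u_j/A$;
- it fails although $p-p^*\ge Au_j$.

In the first, apply Lemma 1 to $(\hat f,d)$ with $u=u_j$. In the second, apply it to $(d,\hat f)$ with $u=Au_j$. Since $\zeta$ is non-decreasing in $u$, both give $\|\hat f-d\|_{p,h_{j,i}}\ge c_4\zeta(h_{j,i},u_j)$.

By the choice of $\hat f$, some sample mean must then deviate by at least half this amount. For large $K$,
$$\mathbb P(\text{test }(j,i)\text{ is completed and errs})\le2(k+1)e^{-c_4^2K(i+j+1)/(8\sigma^2)}\le4^{-s(i+j+1)}.\tag{4}$$

*Step 2: overshooting.* Let $Z\ge0$ be the amount by which the lowest price planned in any started test lies below $p^*$. Let $B_{j,i}$ be the event that test $(j,i)$ starts at a price below $p^*+kh_{j,i}$. Then
$$Z\le\sum_{j,i}kh_{j,i}\mathbf 1_{B_{j,i}}.$$
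Suppose $i\ge1$ and $B_{j,i}$ occurs. Then test $(j,i-1)$ passed, and it started below $p^*+kh_{j,i}+kh_{j,i-1}\le p^*+u_j/A$. It therefore erred. So $\mathbb P(B_{j,i})\le4^{-si}$, a bound that is trivial for $i=0$. Minkowski's inequality gives
$$(\mathbb EZ^s)^{1/s}\le\sum_{j,i\ge0}\frac{2^i\eta}{(j+1)^2}\,4^{-i}\le4\eta.\tag{5}$$

*Step 3: distance above the optimum.* Let $Y_j$ be the positive part of $p-p^*$ when stage $j$ begins, with $Y_j=0$ if it never begins. Treat the holding period as stage $J+1$.

For $j\ge1$, the event $Y_j>Au_{j-1}$ requires an error in stage $j-1$. By (4) its probability is at most $2\cdot4^{-sj}$. Since $Y_j/u_j\le2^j$ and $s+2\le2s$,
$$\mathbb E(1+Y_j/u_j)^{s+2}\le(1+2A)^{s+2}+2^{(j+1)(s+2)}\cdot2\cdot4^{-sj}\le C.\tag{6}$$
This also holds for $j=0$, because $Y_0\le u_0$.

*Step 4: time spent above the optimum.* Fix $j\le J$ and put $\zeta_j=\zeta(h_{j,0},u_j)$. Let $i^*\ge0$ be the largest $i$ with $2^i\eta/(j+1)^2\le u_j$. We have $\zeta\le1$, and $\zeta(h,u)/h$ is non-decreasing in $h$. Hence test $(j,i)$ lasts at most
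$$C(j+1)(i+1)\,4^{-\min\{i,i^*\}}\,\zeta_j^{-2}$$
rounds.

Each test with $i>i^*$ lowers the price by $u_j/(2A)$. At most $\nu=1+2AY_j/u_j$ of these start at or above $p^*$. Moreover,
$$\sum_{i\le i^*}(i+1)4^{-i}+\nu(i^*+\nu+1)4^{-i^*}\le C\nu^2.$$
So stage $j$ has at most $C(j+1)\nu^2\zeta_j^{-2}$ test rounds at or above $p^*$, each with gap at most $CY_j^s$. By (6), their expected regret is at most $C(j+1)u_j^s\zeta_j^{-2}$.

*Step 5: all other rounds.* The checkpoints cost at most $C\eta^{-2}$. Let $U$ be the largest absolute error of a sample mean among the checkpoints reached. Assumption 1 gives $\mathbb EU^s\le C\eta^s$. On exit, (2) with $h=\rho_0/k$ gives $|p^*_{\hat f}-p^*|\le CU$, and also $p^*-z_k\le Z$.

The rounds not yet counted are test rounds below $p^*$, holding rounds, and rounds after exit. In each, the price is within $Z+Y_{J+1}+CU$ of $p^*$. By (5), (6) and $u_{J+1}\le\eta$, those within the horizon cost at most $Cn\eta^s$ in expectation. ∎

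**Proof of Theorem 1.** Since $u_j\ge\eta$ for $j\le J$, we have $h_{j,0}=\eta/(2kA(j+1)^2)$.

In Case I, the sum in Proposition 3 is at most
$$C\eta^{-2k}\sum_j(j+1)^{4k+1}2^{-j(s-2)}=O(\eta^{-2k}).$$
Taking $\eta=n^{-1/(2k+s)}$ proves (a) for $s>2$.

In Case II we use $\zeta^{-2}\le h^{-2q}+h^{-2}u^{2-2s}$. The sum is at most
$$C\eta^{-2q}\sum_j(j+1)^{4q+1}2^{-js}+C\eta^{-2}\sum_{j\le J}(j+1)^5u_j^{2-s}=O\big(\eta^{-2q}+\eta^{-s}(J+1)^6\big).$$
If $2q>s$, the first term dominates, and we take $\eta=n^{-1/(2q+s)}$. Otherwise we take $\eta=n^{-1/(2s)}$ and obtain $\tilde O(\sqrt n)$. This proves (b). With $q=k\ge2$, it also proves (a) for $s=2$. ∎

### B.2. General Family

The next two lemmas are deterministic. They hold for Step 1 of Algorithm 2 with *any* nested sets $S_t\subseteq\mathcal G$.

**Lemma 2 (Budget).** If there is no stall before round $t\le n+1$, then $\sum_{g\in\mathcal G}w_t(g)\le3$. Moreover, every $g\in\mathcal G$ satisfies
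$$\sum_{i<t}\Delta_g(X_i)\mathbf 1\{g\in S_i\}\le\lambda\Gamma\log(3N).$$

*Proof.* We have $e^y\le1+2y$ on $[0,1]$. By (1), round $i$ raises the total weight by at most $2\ell_i(X_i)/\Gamma$. The total starts at $1$, and $\sum_i\ell_i(X_i)\le\Gamma$. This proves the first claim. The second restates $w_t(g)\le3$. ∎

**Lemma 3 (No stall).** Let $f\in\mathcal G$, $0<\iota\le1$, $B\ge0$ and $H\ge1$. Suppose that:

- along the run, $I_t(X;f,g)\le B$ whenever $g\in S_t$;
- some distribution $\pi$ on schedules satisfies $\mathbb E_{y\sim\pi}\mathrm{Ex}_\iota(y;f,g)\le H$ for all $g\in\mathcal G$.

If $\lambda\ge3H(1+B)/\iota$, then the run does not stall.

*Proof.* Suppose it stalls in round $T\le n$. For $p\in P$, let $t(p)$ be the first $t<T$ with $X_t<p$, or $T$ if there is none. Then $p\le X_{t(p)-1}$, so $p$ was unaffordable in round $t(p)$. Note that $t(p)$ is non-increasing in $p$. Put $\ell(p)=\ell_{t(p)}(p)$.

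Fix a schedule $y$. Let $m$ be the first index with
$$\sum_{i\le m}\ell(y_i)\ge\frac{\iota}{1+B}.$$
It exists because $\ell\ge1/n$.

Take $i\le m$ and $g\in S_{t(y_i)}$. For $j<i$ we have $t(y_j)\le t(y_i)$, so $g\in S_{t(y_j)}$. The definition of $\ell$ then gives $(f-g)^2(y_j)\le(1+B)\ell(y_j)$. Summing over $j<i$ and using the minimality of $m$ yields
$$I_i(y;f,g)\le\iota.$$

Each $y_i$ violated (1), and the weights are non-decreasing in time. Therefore
$$\frac{\lambda\iota}{1+B}\le\lambda\sum_{i\le m}\ell(y_i)<\sum_{i\le m}\ \sum_{g\in S_{t(y_i)}}w_T(g)\Delta_g(y_i)\le\sum_{g\in\mathcal G}w_T(g)\,\mathrm{Ex}_\iota(y;f,g).$$
Keep the run fixed and average over $y\sim\pi$. Lemma 2 gives $\lambda\iota/(1+B)<3H$, a contradiction. ∎

**Proof of Theorem 3.** Let $f\in\mathcal G$ represent the part containing $d$. For $g\in\mathcal G$, write $v_i=(g-f)(X_i)$ and $I_t=I_t(X;f,g)$. By Assumption 1,
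$$\exp\Big(\frac1{2\sigma^2}\Big[\sum_{i<t}v_i\xi_i-\frac{I_t}4\Big]\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/n$,
$$\sum_{i<t}v_i\xi_i\le I_t/4+2\sigma^2\log(nN)\qquad\text{for all }t\text{ and all }g\in\mathcal G.$$

On this event, since $\|d-f\|_\infty\le1/n$,
$$L_t(g)-L_t(f)=I_t-2\sum_{i<t}v_i\xi_i-2\sum_{i<t}v_i\,(d-f)(X_i)\ge\frac{I_t}2-\frac\beta4.$$
Hence $f$ always survives, and every $g\in S_t$ has $I_t\le\beta$.

By Definition 4, some schedule $y$ has $\mathrm{Ex}_1(y;f,g)\le1+\mathcal E_n$ for all $g$. Lemma 3, with $\iota=1$ and $B=\beta$, excludes a stall. Lemma 2 applied to $f$ gives
$$\sum_t\Delta_d(X_t)\le\lambda\Gamma\log(3N)+2.$$
The complementary event adds at most $1$ to the expected regret. ∎

## Appendix C. Details of the Lower Bounds

### C.1. Finite-crossing Family

We use a version of the two-curve argument of Jia et al. (2023). As in Chen (2021), the history is stopped when the price crosses a threshold.

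**Lemma 4 (Two curves).** Let $f,g\in\mathcal F$. Suppose $\Delta_f\ge\varepsilon_f$ below $1-h$. Suppose also that $\Delta_g\ge\varepsilon_g$ and $|f-g|\le\delta$ on $[1-h,1]$. Then
$$\mathrm{Reg}_n^*(\mathcal F)\ge c\min\{n\varepsilon_f,\ n\varepsilon_g,\ \varepsilon_g\delta^{-2}\},$$
where $c$ depends only on $c_0$.

*Proof.* Let $T=\lceil\min\{n/2,1/(2c_0\delta^2)\}\rceil$ and $G=\{X_T\ge1-h\}$. Stop the history when $X_T$ or a price below $1-h$ is chosen, before its demand is observed. The stopped history determines $G$. It contains at most $T-1$ demands, all at prices in $[1-h,1]$.

Assumption 2 and Jensen's inequality give $\mathrm{KL}(Q_a,Q_b)\le c_0(a-b)^2$. By the chain rule, the divergence between the two stopped histories is at most $\frac12$. Pinsker's inequality yields $\mathbb P_f(G^c)+\mathbb P_g(G)\ge\frac12$.

By monotonicity, $G^c$ costs at least $n\varepsilon_f/2$ under $f$, and $G$ costs at least $T\varepsilon_g$ under $g$. ∎

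**Proof of Theorem 2.** Take $f,g$ from Definition 3. We check the three hypotheses of Lemma 4.

- The ratio $\Delta_f(p)/(1-p)^s$ is continuous and positive for $p<1$, and has a positive limit at $1$. So $\Delta_f(p)\ge c(1-p)^s$.
- Since $p_g^*<1$ is the unique maximizer, $\Delta_g\ge c$ near $1$.
- Taylor's theorem gives $|f-g|(p)\le C(1-p)^q$.

Apply the lemma with $h=n^{-1/(2q+s)}$, for which $nh^s=h^{-2q}=n^{2q/(2q+s)}$. ∎

### C.2. General Family

**Lemma 5 (Policies have small expected exposure).** Let $\iota=1/(4c_0\log n)$. For every markdown policy $X$ and all $f,g\in\mathcal F$,
$$\mathbb E_f\,\mathrm{Ex}_\iota(X;f,g)\le e\,\mathrm{Reg}(X,g)+1.$$

*Proof.* Let $\Lambda_t$ be the likelihood ratio of $f$ to $g$ for the history through the choice of $X_t$. Put $\gamma=2\log n$. By Assumption 2, $\Lambda_t^\gamma\exp(-c_0\gamma^2I_t)$ is a supermartingale under $f$. Hence
$$\mathbb P_f(\Lambda_t>e,\ I_t\le\iota)\le e^{-\gamma+c_0\gamma^2\iota}=1/n.$$
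A change of measure gives $\mathbb E_f[\Delta_g(X_t)\mathbf 1\{\Lambda_t\le e\}]\le e\,\mathbb E_g\Delta_g(X_t)$. Add these two bounds and sum over $t$. ∎

**Proof of Theorem 4.** Take any markdown policy, and let $R$ be its worst-case regret. Fix $f_0\in\mathcal F$ with representative $f\in\mathcal G$. Let $\pi$ be the law of the policy's prices under $f$. By Lemma 5, $\pi$ satisfies the second hypothesis of Lemma 3 with $H=eR+1$.

Now run Step 1 of Algorithm 2 with $\lambda=30H/\iota$ and with the sets
$$S_t=\{g\in\mathcal G:I_t(x;f,g)\le9\},$$
where $x$ denotes the prices of this run. The sets are nested and use no observations, so the run is deterministic. By Lemma 3 with $B=9$, it does not stall. By Lemma 2,
$$\mathrm{Ex}_9(x;f,g)\le\lambda\Gamma\log(3N)\qquad\text{for all }g\in\mathcal G.$$

Let $g_0\in\mathcal F$ have representative $g$. If $I_t(x;f_0,g_0)\le1$, the triangle inequality gives $I_t(x;f,g)\le(1+2/\sqrt n)^2\le9$. Also $\Delta_{g_0}\le\Delta_g+2/n$. Thus
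$$\mathrm{Ex}_1(x;f_0,g_0)\le\lambda\Gamma\log(3N)+2.$$
This holds for every $g_0$, and $f_0$ and the policy were arbitrary. ∎

## Appendix D. Proofs of the Applications

**Proof of Corollary 1.** Put $m=\lceil n^{2/3}\rceil$ and $\varepsilon=2\sqrt{\Gamma/m}$. Fix $f$ and a maximizer $p^*$ of $r_f$. Choose $z\le p^*$ with $\Delta_f(z)=3\varepsilon$. If there is none, take $z=p_{\min}$, so that $\Delta_f(z)<3\varepsilon$.

Choose $x_1,\dots,x_m\in[z,1]$ in turn, so that $x_t$ attains at least half the supremum over $[z,1]$ of
$$\psi_t(p)=\sup_{g,g'\in\mathcal F}\frac{(g-g')^2(p)}{1+I_t(x;g,g')}.$$
Since $\psi_t$ is non-increasing in $t$, we have $\psi_{m+1}\le2\Gamma/m$ on $[z,1]$. Post these $m$ prices in decreasing order, which leaves $I_{m+1}$ unchanged, and then hold $z$.

If $I_{m+1}(x;f,g)>1$, the exposure to $g$ is at most $m$. Otherwise $|f-g|\le\varepsilon$ on $[z,1]$, and we claim that $r_g$ attains its maximum in $[z,1]$. This is clear if $z=p_{\min}$. If not, $r_g(p^*)\ge r_g(z)+\varepsilon$, so unimodality gives $r_g\le r_g(z)$ below $z$.

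It follows that $\Delta_g(z)\le5\varepsilon$. Hence $\mathcal E_n\le m+5n\varepsilon=\tilde O(n^{2/3})$, and Theorem 3 applies. ∎

**Proof of Corollary 2.** Let $\alpha\in\{1,2\}$, $k\ge\alpha+1$ and $h=n^{-1/(2k+2\alpha)}$. We show that $\mathrm{Reg}_n^*(\mathcal P_k^\alpha)=\tilde\Theta(nh^\alpha)$, and we may take $n$ large.

*Upper bound.* Bounded polynomials of degree at most $k$ have uniformly bounded derivatives. So each $f\in\mathcal P_k^\alpha$ has a maximizer $p^*$ with $\Delta_f(p)\le C|p-p^*|^\alpha$.

Let $L=1+\lceil\log_2n\rceil$. In a subinterval of $P$ of length $(k+1)Lh$ containing $p^*$, take $(k+1)L$ decreasing prices with spacing $h$. Split them into consecutive groups of size $k+1$, numbered $j=0,\dots,L-1$. Post each price of group $j$ for $2^j$ rounds, stopping at round $n$.

Let $\delta=\|f-g\|_\infty$. By Lagrange interpolation, every group contains a price at which $|f-g|\ge c\delta h^k$. Hence $I_t\le1$ in at most $\min\{n,Ch^{-2k}\delta^{-2}\}$ rounds. Using $\Delta_g\le\Delta_f+2\delta$,
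$$\mathrm{Ex}_1(x;f,g)\le Cn(Lh)^\alpha+2\delta\min\{n,Ch^{-2k}\delta^{-2}\}\le Cn(Lh)^\alpha+C\sqrt n\,h^{-k}.$$
Since $\sqrt n\,h^{-k}=nh^\alpha$, Proposition 2 and Theorem 3 give the upper bound.

*Lower bound.* Let
$$r_0(p)=\tfrac9{32}-\tfrac12(1-p)^\alpha\big(p-\tfrac34\big)^2.$$
As $r_0(0)=0$, the function $f_0=r_0/p$ is a polynomial of degree $\alpha+1\le k$. On $[\frac12,1]$ we have $|r_0'|\le\frac5{32}<\frac{17}{64}\le r_0$. So $f_0'<0$ there, and $f_0$ takes values in $[\frac9{32},\frac9{16}]$.

Define
$$f=f_0-h^\alpha(1-p)^k,\qquad g=f_0+h^\alpha(1-p)^k.$$
Both belong to $\mathcal P_k^1$ for large $n$.

The revenue $r_f$ is maximized at $1$, and $r_f'(1)=0$ if $\alpha=2$. Its gap is
$$\Delta_f(p)=\tfrac12(1-p)^\alpha\big(p-\tfrac34\big)^2+h^\alpha p(1-p)^k.$$
Below $1-h$ this is at least $ch^\alpha$: use the first term when $p\ge\frac78$ and the second otherwise.

For $g$, we have $r_g(\frac34)=\frac9{32}+3\cdot4^{-k-1}h^\alpha$, whereas $r_g\le\frac9{32}+h^{\alpha+k}$ on $[1-h,1]$. So $\Delta_g\ge ch^\alpha$ on that interval. Also $r_g(\frac12)<\frac9{32}$ for large $n$, so $r_g$ has an interior maximizer. Thus $f,g\in\mathcal P_k^\alpha$.

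Finally, $|f-g|\le2h^{k+\alpha}=2/\sqrt n$ on $[1-h,1]$. Lemma 4 gives $\mathrm{Reg}_n^*(\mathcal P_k^\alpha)\ge cnh^\alpha$. ∎
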